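# A DIMENSION-FREE INTERIOR-POINT APPROACH FOR THE CONDITIONAL VALUE-AT-RISK UNDER AFFINE LOG-CONCAVE UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods for the conditional value-at-risk (CVaR) usually place a logarithmic barrier on every scenario. Their worst-case iteration bounds grow with the number of scenarios or of decision variables. We show that both dependences can be removed when the loss is affine in random inputs with a log-concave joint law and the confidence level is $\beta\in[1/2,1)$. We smooth CVaR by the softplus function, treat the smoothing width as a variable, and place a single logarithmic barrier on that variable. The resulting log-entropy risk measure is self-concordant on such losses, with a constant that depends only on $\beta$. For unconstrained problems in Hilbert space whose loss is also a uniformly convex quadratic in the decision, a path-following method with exact expectations reduces an initial gap $\Delta$ to $\varepsilon$ in $O(\sqrt L\ln(L\Delta/\varepsilon))$ Newton steps, where $L=8+\ln\frac1{1-\beta}$. The same construction gives, in every dimension, a self-concordant barrier for the exact CVaR constraint with parameter $(1+o(1))\ln\frac1{1-\beta}$ as $\beta\uparrow1$. In the worst case over log-concave laws this is optimal, including the leading constant. By contrast, chance constraints with uniform inputs, and CVaR constraints that are bilinear in uniform inputs, can require a parameter linear in the dimension.

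**Key words.** Risk-Averse Optimization, Conditional Value-at-Risk, Interior-Point Methods, Self-Concordant Barriers, Log-Concave Measures, PDE-Constrained Optimization

**AMS subject classifications.** 49M15, 52A40, 90C15, 90C48, 90C51.

## 1. Introduction.

Decisions about physical and financial systems must often be made before loads, material parameters, or prices are known. When rare outcomes are expensive, a standard criterion for a random loss $X$ is the conditional value-at-risk [21],

$$\mathcal R(X):=\mathrm{CVaR}_\beta[X]=\min_{t\in\mathbb R}\big\{t+\tfrac1\delta\mathbb E[(X-t)_+]\big\},\qquad \delta:=1-\beta .$$

This leads to problems of the form

$$\min_{z\in Z}\ (1-\lambda)\mathbb E[g(z)]+\lambda\mathcal R(g(z))+\wp(z),\qquad\lambda\in(0,1],\tag{1.1}$$

and to constraints $\mathcal R(g(z))\le0$. Here $g(z)$ is a random loss and $\wp$ is a deterministic cost. If $g$ is defined through a partial differential equation (PDE), then $Z$ is typically a function space and the scenarios form a continuum.

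Garreis, Surowiec, and Ulbrich [10] proposed an interior-point method for (1.1) in this setting. They average a logarithmic barrier over the scenarios and observe that this defines a new smooth risk measure. They prove its $\Gamma$-convergence and give a condition for fast local convergence of Newton's method. Their analysis does not bound the total number of Newton steps. Classically, such a bound comes from self-concordance [18]. This raises the question whether a smoothed risk measure can be self-concordant with a constant independent of the discretizations of both the decision and the uncertainty.

The general theory does not provide this. With $N$ scenarios, the logarithmic barrier has a parameter of order $N$, and the iteration bound is proportional to $\sqrt N$; see, e.g., [7]. Mehrotra and Özevin [15] obtain a scenario-independent bound for a weighted barrier by assuming a probabilistic form of self-concordance. With $n$ decision variables, the method of Lee and Sidford [13] replaces $N$ by $n$ for linear programs, up to logarithms. The universal and entropic barriers have parameter $n$ for every convex body [18, 5, 14, 8]. For convergence theory in function space we refer to [23] and to the outer iteration bounds in [2].

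There is one familiar exception. If the loss is affine in Gaussian, or more generally elliptical, inputs, then a CVaR constraint is a second-order cone constraint and has parameter $2$. This relies on rotational symmetry. To our knowledge, no dimension-free parameter was known even for independent uniform inputs.

We show that log-concavity can replace symmetry. Let $\beta\in[1/2,1)$, put $\ell:=\ln(1/\delta)$, and define

$$A(X,t,\tau):=t+\frac\tau\delta\,\mathbb E\Big[\ln\big(1+e^{(X-t)/\tau}\big)\Big],\qquad t\in\mathbb R,\ \tau>0.\tag{1.2}$$

We study the two functionals

$$\min_{t,\tau}\big\{A(X,t,\tau)-\mu\ln\tau\big\}\qquad\text{and}\qquad\min_{t,\tau}\big\{-c\ln(-A(X,t,\tau))-c^2\ln\tau\big\}.\tag{1.3}$$

For losses that are affine in log-concave inputs, we prove the following.

- The first functional, divided by $\mu$, is self-concordant with constant $2\sqrt{8+\ell}$ (Theorem 4.3). For uniformly convex quadratic instances of (1.1), this gives an explicit bound on the number of exact Newton steps in Hilbert space (Theorem 5.3). The corresponding constant for the risk measure of [10] can be as large as a multiple of $\delta^{-1/2}$ (Proposition 4.4).
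- For a suitable $c$, the second functional is a self-concordant barrier for the exact constraint $\mathcal R(X)\le0$ (Theorem 6.1). The best barrier parameter $\nu^\star(\beta)$ that is valid for all log-concave laws and all dimensions satisfies (Theorem 6.4)

$$\ln\frac1{1-\beta}+1\ \le\ \nu^\star(\beta)\ \le\ \ln\frac1{1-\beta}+C\sqrt{\ln\frac1{1-\beta}}.\tag{1.4}$$

No dimension-free parameter exists if CVaR is replaced by the value-at-risk, or if affine dependence on the inputs is replaced by bilinear dependence (Proposition 6.5). Our results concern Newton steps and barrier parameters. They do not bound the cost of evaluating expectations.

Several ingredients are known. For fixed $\tau$, (1.2) is a standard smoothing of CVaR [11], and its dual entropy is the basis of the recent proximal method [1]. Logarithmic barriers on the homogenizing variable of a perspective function are common in conic optimization [18]. The third derivative of the softplus function is bounded by the second; Bach [3] exploited this, and Ostrovskii and Bach [19] combined it with moment assumptions on a Hessian-weighted design. The use of moment comparison under a tilted log-concave law follows Bubeck and Eldan [5]; see also [20]. Their exponential tilt corresponds to the conservative Bernstein approximation [16] rather than to CVaR. The new step is that the optimality condition for $\tau$ in (1.3) converts a moment comparison into self-concordance that is uniform in $X$ and $\mu$.

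Section 2 collects the assumptions and the results that we quote. Section 3 introduces the log-entropy risk measure, and Section 4 proves its self-concordance. Section 5 treats the Newton system and the complexity of path-following. Section 6 proves (1.4) and the two lower bounds in the dimension. Section 7 discusses which PDE models are covered.

## 2. Notation, Assumptions, and Known Results.

Throughout, $\beta\in[1/2,1)$ and

$$\delta:=1-\beta,\qquad \ell:=\ln(1/\delta),\qquad L:=8+\ell .$$

The letters $C,C_0,c_0$ denote positive absolute constants, and $C$ may change from line to line.

### 2.1. Spaces of Random Variables.

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space. A law on $\mathbb R^k$ is *log-concave* if it has a log-concave density on the affine hull of its support. Point masses are included.

**ASSUMPTION 2.1.** *$\mathcal X$ is a closed subspace of $L^1(\Omega,\mathcal F,\mathbb P)$ that contains the constants, and every pair $(X,H)\in\mathcal X^2$ has a log-concave law.*

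We call such an $\mathcal X$ a *log-concave space*. The main example is the closed span of $1,\xi_1,\xi_2,\dots$, where every $(\xi_1,\dots,\xi_k)$ is log-concave. The $\xi_i$ may be independent uniform, Gaussian, or exponential variables, or the coordinates of a uniform point in a convex body.

Log-concavity is preserved by affine maps, weak limits, convolution, and reweighting by a log-concave function. Moreover, a real log-concave $W$ satisfies

$$\mathbb E[|W|^p]^{1/p}\le Cp\,\mathbb E|W|\quad(p\ge1),\qquad \mathbb P(|W|\le s)\,\mathbb E|W|\le Cs\quad(s>0).\tag{2.1}$$

See [4, Chap. 2] for the first inequality and [6] for the second. If also $\mathbb E[W]=0$ and $\mathbb E[W^2]=1$, then $|\mathbb E[W^3]|\le2$ by [5, Lemma 2] and $\mathbb E[W^4]\le9$ by [9, Thm. 4]. With the Cauchy–Schwarz inequality, this gives

$$|\mathbb E[W^3]|\le2,\qquad\mathbb E[|W|^3]\le3.\tag{2.2}$$

### 2.2. Risk Measures.

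We use the dual representation [22, Chap. 6]

$$\mathcal R(X)=\max_{\vartheta\in\mathfrak A}\mathbb E[\vartheta X],\qquad\mathfrak A:=\{\vartheta\in L^\infty:\ 0\le\vartheta\le1/\delta,\ \mathbb E[\vartheta]=1\}.\tag{2.3}$$

Let $\varphi(u):=\ln(1+e^u)$, $\sigma:=\varphi'$, and $\eta(q):=-q\ln q-(1-q)\ln(1-q)$. The function $\sigma'=\sigma(1-\sigma)$ is even and log-concave, and $\sigma''=(1-2\sigma)\sigma'$. Furthermore,

$$\varphi(u)=\max_{q\in[0,1]}\{qu+\eta(q)\}=u\sigma(u)+\eta(\sigma(u)).\tag{2.4}$$

### 2.3. Self-Concordance.

For a convex $C^3$ function $\psi$, write $\|h\|_x:=D^2\psi(x)[h,h]^{1/2}$. We call $\psi$ *$M$-self-concordant* if

$$|D^3\psi(x)[h,h,h]|\le2M\|h\|_x^3\qquad\text{for all }x,h.$$

A *$\nu$-barrier* for a closed convex set is a $1$-self-concordant function on its interior that tends to $+\infty$ at the boundary and satisfies $D\psi(x)[h]^2\le\nu\|h\|_x^2$.

We quote some facts from [17, Sect. 4.1], applied to $M^2\psi$. First,

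$$|D^3\psi(x)[k,h,h]|\le2M\|k\|_x\|h\|_x^2,\qquad\|h\|_{x+sh}\ge\frac{\|h\|_x}{1+M|s|\,\|h\|_x}.\tag{2.5}$$

Next, let $\psi$ be strongly convex on a Hilbert space, with minimizer $x^\star$. Define the scaled Newton decrement $d(x):=M\sup_{h\ne0}|D\psi(x)[h]|/\|h\|_x$. Then

$$d(x)-\ln(1+d(x))\le M^2(\psi(x)-\psi(x^\star)).\tag{2.6}$$

If $d(x)<1$ and $x_+$ is the Newton iterate from $x$, then

$$M\|x-x^\star\|_x\le\frac{d(x)}{1-d(x)},\qquad d(x_+)\le\Big(\frac{d(x)}{1-d(x)}\Big)^2.\tag{2.7}$$

Each statement involves finitely many points and Newton directions, so it follows from its finite-dimensional version by restriction. We also need a standard rule for partial minimization.

**LEMMA 2.2.** *Let $\Gamma(X,y)$ be convex and $C^\infty$ on an open convex subset of $\mathcal X\times\mathbb R^k$, with $\Gamma_{yy}$ positive definite. Suppose that $b(X):=\min_y\Gamma(X,y)$ is attained for all $X$ in an open set. Then the minimizer $y(X)$ is unique, and $y$ and $b$ are $C^\infty$. Given $H$, let $v$ minimize $D^2\Gamma(X,y(X))[(H,v),(H,v)]$. Then the first three derivatives of $b$ along $H$ equal those of $\Gamma$ along $(H,v)$.*

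*Proof.* The implicit function theorem applied to $\Gamma_y=0$ gives smoothness and $v=Dy(X)[H]$. Thus $y(X)+sv$ differs from the minimizer $y(X+sH)$ by $O(s^2)$. Consequently, $\Gamma(X+sH,y(X)+sv)-b(X+sH)=O(s^4)$. ∎

## 3. The Log-Entropy Risk Measure.

Let Assumption 2.1 hold. The function $A$ in (1.2) is jointly convex and positively homogeneous, being a linear term plus a perspective. It is $C^\infty$ on $\mathcal X\times\mathbb R\times(0,\infty)$, because all derivatives of $\varphi$ are bounded and, by (2.1), all $L^p$ norms with $p<\infty$ are equivalent on $\mathcal X$.

From $u_+\le\varphi(u)\le u_++\ln2$, and from (2.4) with $q=\delta/2$ and $q=3\delta/2$, we obtain

$$\inf_{t,\tau}A(X,t,\tau)=\mathcal R(X),\qquad A(X,t,\tau)\ge\mathbb E[X]+\tfrac12|t-\mathbb E[X]|+c_\delta\tau\tag{3.1}$$

for some $c_\delta>0$. For $\mu>0$ we define the *log-entropy risk measure*

$$\mathcal R_\mu(X):=\min_{t\in\mathbb R,\ \tau>0}\{A(X,t,\tau)-\mu\ln\tau\}+\mu\Big(\ln\frac{\delta\mu}{\eta(\delta)}-1\Big).\tag{3.2}$$

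The constant makes $\mathcal R_\mu(0)=0$. By homogeneity, $\mathcal R_\mu(X)=\mu f(X/\mu)$ with $f:=\mathcal R_1$.

**LEMMA 3.1.** *Fix $(X,t,\tau)$ and a direction $(H,m,r\tau)$. Put $U:=(X-t)/\tau$, $K:=H-m-r(X-t)$, and*

$$a_2:=\frac{\mathbb E[\sigma'(U)K^2]}{\delta\tau},\qquad a_3:=\frac{\mathbb E[\sigma''(U)K^3]}{\delta\tau^2}.$$

*The derivatives of $A$ in this direction are*

$$A'=m+\tfrac1\delta\mathbb E[\sigma(U)(H-m)]+\tfrac{r\tau}\delta\mathbb E[\eta(\sigma(U))],\qquad A''=a_2,\qquad A'''=a_3-3ra_2 .$$

*Proof.* After a step $s$, the argument of $\varphi$ is $U_s=U+sK/(\tau(1+rs))$. Its derivative is $K/(\tau(1+rs)^2)$. Hence

$$A'(s)=m+\frac{r\tau}\delta\mathbb E[\varphi(U_s)]+\frac{\mathbb E[\sigma(U_s)K]}{\delta(1+rs)},\qquad A''(s)=\frac{\mathbb E[\sigma'(U_s)K^2]}{\delta\tau(1+rs)^3}.$$

Differentiate once more, set $s=0$, and use (2.4). ∎

**PROPOSITION 3.2.** *For $\mu=1$, the minimum in (3.2) is attained at a unique $(t,\tau)$, which satisfies*

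$$\mathbb E[\sigma(U)]=\delta,\qquad\tau\,\mathbb E[\eta(\sigma(U))]=\delta.\tag{3.3}$$

*The function $f$ is convex and $C^\infty$ on $\mathcal X$, and $Df(X)[H]=\mathbb E[\vartheta H]$ with $\vartheta:=\sigma(U)/\delta\in\mathfrak A$. In particular, $f$ is monotone and translation equivariant. Moreover,*

$$\mathbb E[X]\le f(X)\le\mathcal R(X),\tag{3.4a}$$

$$\mathcal R(X)\le\mathbb E[\vartheta X]+1,\tag{3.4b}$$

$$D^2f(X)[X,X]\le1.\tag{3.4c}$$

*Proof.* By (3.1), $\Gamma:=A-\ln\tau$ has compact sublevel sets in $(t,\tau)$. Its second derivative along $(H,m,r\tau)$ is $a_2+r^2$. For $H=0$, this vanishes only if $r=m=0$. Thus Lemma 2.2 applies, and the formula for $A'$ gives (3.3) and the gradient.

At $X=0$ the variable $U$ is constant, so $\vartheta=1$. Convexity then gives $f(X)\ge\mathbb E[X]$. By (2.3), $f(X)=\int_0^1Df(sX)[X]\,\mathrm ds\le\mathcal R(X)$.

Finally, take the radial direction $(H,m,r)=(X,t,1)$, for which $K=0$. Since $\Gamma_t=\Gamma_\tau=0$, homogeneity of $A$ gives $Df(X)[X]=A-1\ge\mathcal R(X)-1$. The second derivative of $\Gamma$ in this direction is $1$, so Lemma 2.2 gives (3.4c). ∎

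**REMARK 3.3.** *Inserting $q=\delta\vartheta$ in (2.4) and minimizing over $\tau$ yields*

$$\mathcal R_\mu(X)=\max_{\vartheta\in\mathfrak A}\Big\{\mathbb E[\vartheta X]+\mu\ln\frac{\mathbb E[\eta(\delta\vartheta)]}{\eta(\delta)}\Big\},$$

*with the maximum attained at $\sigma(U)/\delta$. This explains the name. In contrast to [10], the barrier logarithm stands outside the expectation.*

## 4. Self-Concordance of $\mathcal R_\mu$.

Given $U$, define the tilted expectation and the number

$$\widetilde{\mathbb E}[W]:=\frac{\mathbb E[\sigma'(U)W]}{\mathbb E[\sigma'(U)]},\qquad\Lambda:=3+\widetilde{\mathbb E}|U| .$$

**LEMMA 4.1.** *Let $U$ be log-concave with $\mathbb E[\sigma(U)]=\delta$. Then:*

1. *$\mathbb E[\eta(\sigma(U))]\le\Lambda\,\mathbb E[\sigma'(U)]$.*
2. *$\Lambda\le L$.*
3. *$\widetilde{\mathbb E}[\sigma(U)]\le C\Lambda^{-2/3}$.*

*Proof.* This is given in Appendix A. ∎

The next estimate is the core of the paper. We allow a weight $\kappa$ on $\ln\tau$ for use in Section 6.

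**PROPOSITION 4.2.** *Let Assumption 2.1 hold. In the notation of Lemma 3.1, suppose that*

$$\mathbb E[\sigma(U)]=\delta,\qquad\tau\,\mathbb E[\eta(\sigma(U))]=\kappa\delta,\qquad\widetilde{\mathbb E}[K]=0 .$$

*Then $|a_3|\le\chi\kappa^{-1/2}a_2^{3/2}$ for each of the two choices*

$$\chi=3\sqrt L\qquad\text{and}\qquad\chi=2\sqrt L+C_0.\tag{4.1}$$

*Proof.* The claim is trivial for $K=0$ and homogeneous in $K$, so assume $\widetilde{\mathbb E}[K^2]=1$. With $\rho:=\mathbb E[\sigma'(U)]/\delta$, we have

$$a_2=\frac\rho\tau,\qquad a_3=\frac\rho{\tau^2}S,\qquad S:=\widetilde{\mathbb E}[(1-2\sigma(U))K^3].$$

The hypothesis on $\tau$ and Lemma 4.1.1 give $\kappa\le\Lambda\rho\tau$. Therefore

$$\frac{|a_3|}{a_2^{3/2}}=\frac{|S|}{\sqrt{\rho\tau}}\le|S|\sqrt{\Lambda/\kappa}.\tag{4.2}$$

Since $\sigma'$ is log-concave, $(U,K)$ remains log-concave under the tilted measure. Thus (2.2) gives $|S|\le3$. Alternatively, (2.2), Hölder's inequality, (2.1), and Lemma 4.1.3 give

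$$|S|\le2+2\,\widetilde{\mathbb E}[\sigma(U)]^{3/4}\,\widetilde{\mathbb E}[K^{12}]^{1/4}\le2+C_0\Lambda^{-1/2}.$$

Insert either bound into (4.2) and use $\Lambda\le L$. ∎

**THEOREM 4.3.** *On every log-concave space and for every $\mu>0$, the function $\mathcal R_\mu/\mu$ is $M$-self-concordant with $M:=2\sqrt L$.*

*Proof.* It suffices to treat $f$. Fix $X,H\in\mathcal X$, and let $(m,r)$ minimize $a_2+r^2$. Optimality in $m$ means $\widetilde{\mathbb E}[K]=0$. By Lemmas 2.2 and 3.1,

$$D^2f[H,H]=a_2+r^2,\qquad D^3f[H,H,H]=a_3-3ra_2-2r^3 .$$

If $a_2+r^2=0$, both derivatives vanish. Otherwise, normalize $a_2+r^2=1$. Then

$$3|r|a_2+2|r|^3=|r|(3-r^2)\le2.$$

By (3.3), Proposition 4.2 applies with $\kappa=1$. Hence $|D^3f[H,H,H]|\le3\sqrt L+2\le2M$. ∎

The scenario-wise barrier does not admit a comparable bound.

**PROPOSITION 4.4.** *Let $\widehat f$ be the log-barrier risk measure of [10] for $\mathrm{CVaR}_\beta$ with $\mu=1$. There is a two-dimensional log-concave space on which the self-concordance constant of $\widehat f$ is at least $c_0\delta^{-1/2}$ for all sufficiently small $\delta$.*

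*Proof.* By [10, Sect. 3 and App. A], $\widehat f(X)=\min_t\{t+\mathbb E[v(X-t)]\}$, where

$$v'(s)=\frac1{2\delta}\Big(1+\frac s{\varrho+2\delta}\Big),\qquad v''(s)=\frac1{\varrho(\varrho+2\delta)},\qquad\varrho:=\sqrt{s^2+4\delta^2}.$$

Thus $v'''(s)=-2s(\varrho+\delta)\varrho^{-3}(\varrho+2\delta)^{-2}$. For $s<0$, these three derivatives are positive and bounded by $2/|s|$, $1/s^2$, and $2/|s|^3$, respectively. The first two tend to $1/|s|$ and $1/s^2$ as $\delta\downarrow0$.

Let $T$ be gamma distributed with shape $5/2$, and take $\mathcal X=\operatorname{span}\{1,T\}$. For $\delta<1/2$, choose $a>0$ such that $X:=-aT$ satisfies $\mathbb E[v'(X)]=1$. Then $t=0$ is optimal. Dominated convergence and monotonicity in $a$ give $a\to\mathbb E[1/T]=2/3$, and hence

$$m:=\mathbb E[v''(X)X]\big/\mathbb E[v''(X)]\to-1/3 .$$

By Lemma 2.2,

$$D^2\widehat f[X,X]\le\mathbb E[v''(X)X^2]\le1,\qquad D^3\widehat f[X,X,X]=\mathbb E[v'''(X)(X-m)^3].$$

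The last integrand is at least $-2$ on $\{X\le m\}$ and nonnegative elsewhere. On $\{-2\delta\le X\le-\delta\}$ it is of order $\delta^{-3}$, and this event has probability of order $\delta^{5/2}$. ∎

## 5. Newton System and Complexity.

Deterministic terms can be moved inside $\mathcal R$. With

$$G(z):=\lambda g(z)+(1-\lambda)\mathbb E[g(z)]+\wp(z),$$

problem (1.1) is the minimization of $J(z):=\mathcal R(G(z))$.

**ASSUMPTION 5.1.** *$Z$ is a real Hilbert space, $\mathcal X$ is a log-concave space, and*

$$G(z)=G_0+G_1z+\tfrac12G_2(z,z).$$

*Here $G_0\in\mathcal X$, the map $G_1:Z\to\mathcal X$ is bounded and linear, and $G_2:Z\times Z\to\mathcal X$ is bounded, bilinear, and symmetric. For some $\gamma>0$ and every $h\in Z$, we have $G_2(h,h)\ge\gamma\|h\|_Z^2$ almost surely.*

Put $\Phi_\mu(z):=f(G(z)/\mu)$. A Newton step for $\Phi_\mu$ first determines the two scalars $(t,\tau)$ in (3.2) for $X=G(z)$. With $H=G'(z)h$ and $\alpha:=\mathbb E[\sigma'(U)]/(\delta\tau)$, Lemmas 2.2 and 3.1 then give $\mu D\Phi_\mu(z)[h]=\mathbb E[\vartheta H]$ and

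$$\mu D^2\Phi_\mu(z)[h,h]=\mathbb E[\vartheta G_2(h,h)]+\alpha\,\widetilde{\mathrm{Var}}[H]-\frac{\alpha^2\,\widetilde{\mathrm{Cov}}[H,X]^2}{\alpha\,\widetilde{\mathrm{Var}}[X]+\mu}.$$

This has the covariance structure of the reduced system in [10, Sect. 5], with an additional rank-one term.

**LEMMA 5.2.** *Under Assumption 5.1, $\Phi_\mu$ is strongly convex and $M_1$-self-concordant with $M_1:=3\sqrt L$. Its scaled decrement $d_\mu$ satisfies*

$$|\ln(1+d_\mu(z))-\ln(1+d_{\mu'}(z))|\le M_1|\ln\mu-\ln\mu'|.\tag{5.1}$$

*Proof.* Fix $z$ and $h\neq0$, and set

$$X:=G(z)/\mu,\qquad H:=G'(z)h/\mu,\qquad Q:=G_2(h,h)/\mu\ge0.$$

Write $\|\cdot\|_X$ for the local seminorm of $f$ and $\|\cdot\|_z$ for that of $\Phi_\mu$. Monotonicity gives $Df(X-sQ)[Q]\ge0$ for every $s$. Hence, by (2.5),

$$Df(X)[Q]\ge\int_0^\infty\|Q\|_{X-sQ}^2\,\mathrm ds\ge\int_0^\infty\frac{\|Q\|_X^2\,\mathrm ds}{(1+Ms\|Q\|_X)^2}=\frac{\|Q\|_X}M.\tag{5.2}$$

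The chain rule gives

$$\|h\|_z^2=\|H\|_X^2+Df[Q]\ge\gamma\|h\|_Z^2/\mu,\qquad D^3\Phi_\mu[h,h,h]=D^3f[H,H,H]+3D^2f[H,Q].$$

By Theorem 4.3 and (5.2), the third derivative is bounded in modulus by

$$2M\|H\|_X^3+3M\|H\|_XDf[Q]\le3M\|h\|_z^3=2M_1\|h\|_z^3.$$

Now let $\partial$ denote differentiation with respect to $\ln(1/\mu)$. Then $\partial X=X$, $\partial H=H$, and $\partial Q=Q$. Using $\|X\|_X\le1$ from (3.4c), together with (2.5) and (5.2), we find

$$|\partial(Df[H])|=|Df[H]+D^2f[X,H]|\le|Df[H]|+\|h\|_z$$

and

$$\big|\partial\|h\|_z^2\big|=\big|D^3f[X,H,H]+2\|H\|_X^2+Df[Q]+D^2f[X,Q]\big|\le(2M+2)\|h\|_z^2 .$$

Thus $p:=Df[H]/\|h\|_z$ satisfies $|\partial p|\le1+(M+2)|p|\le1+M_1|p|$. It follows that $\ln(1+M_1|p|)$ is $M_1$-Lipschitz in $\ln\mu$. Taking the supremum over $h$ proves (5.1). ∎

As in [10], we start from the risk-neutral solution $z_0:=\operatorname{argmin}_z\mathbb E[G(z)]$. The number

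$$\Delta:=J(z_0)-\mathbb E[G(z_0)]$$

bounds $J(z_0)-\min J$, so we may assume $\Delta>0$. Set $\mu_0:=1800L\Delta$ and

$$\mu_{k+1}:=e^{-1/(30\sqrt L)}\mu_k,\qquad z_{k+1}:=z_k-\nabla^2\Phi_{\mu_{k+1}}(z_k)^{-1}\nabla\Phi_{\mu_{k+1}}(z_k).\tag{5.3}$$

**THEOREM 5.3.** *Under Assumption 5.1, the exact iterates (5.3) satisfy $J(z_k)-\min J\le3\mu_k$. In particular, $J(z_k)-\min J\le\varepsilon$ whenever*

$$k\ge30\sqrt L\,\ln\frac{5400\,L\,\Delta}\varepsilon .$$

*Proof.* We show by induction that $d_{\mu_k}(z_k)\le1/9$. By (3.4a) and the choice of $z_0$,

$$M_1^2\big(\Phi_{\mu_0}(z_0)-\min\Phi_{\mu_0}\big)\le\frac{9L\Delta}{\mu_0}=\frac1{200}<\frac19-\ln\frac{10}9 .$$

Thus (2.6) proves the claim for $k=0$. If it holds for $k$, then (5.1) gives

$$1+d_{\mu_{k+1}}(z_k)\le\tfrac{10}9e^{1/10}<\tfrac54.$$

By (2.7), it therefore holds for $k+1$.

Now write $\mu=\mu_k$, and let $\bar z$ minimize $\Phi_\mu$. Let $\vartheta$ and $\bar\vartheta$ be the gradients of $f$ at $G(z_k)/\mu$ and $G(\bar z)/\mu$. The convex function $z\mapsto\mathbb E[\bar\vartheta G(z)]$ is stationary at $\bar z$, and it lies below $J$ by (2.3). Hence (3.4b) yields

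$$J(\bar z)\le\mathbb E[\bar\vartheta G(\bar z)]+\mu\le\min J+\mu .$$

Similarly, convexity of $z\mapsto\mathbb E[\vartheta G(z)]$ yields

$$J(z_k)\le\mathbb E[\vartheta G(z_k)]+\mu\le J(\bar z)+\mu\,D\Phi_\mu(z_k)[z_k-\bar z]+\mu .$$

With $d:=d_\mu(z_k)$, (2.7) gives $D\Phi_\mu(z_k)[z_k-\bar z]\le d^2/(M_1^2(1-d))\le1$. Combining these estimates completes the proof. ∎

The bound depends only on $\beta$ and $\Delta/\varepsilon$. In particular, it involves neither the dimension of $Z$, nor the number of random inputs, nor the conditioning of $G_2$.

**REMARK 5.4.** *Suppose $\dim Z<\infty$, and run (5.3) with the same $z_0$ and $\mu_k$ but with the empirical measure of $N$ independent samples. By the uniform law of large numbers, the sampled version of $A(G(z),t,\tau)$ converges almost surely, locally uniformly together with its first two derivatives. Hence the minimizers $(t,\tau)$ and the Newton maps converge, and so does each iterate. The iteration count of Theorem 5.3 therefore gives accuracy $2\varepsilon$ almost surely for all sufficiently large $N$. We do not quantify the required $N$.*

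## 6. The Optimal Barrier Parameter.

We turn to the closed convex cone $\mathcal C:=\{X\in\mathcal X:\mathcal R(X)\le0\}$. Its interior is $\{X:\mathcal R(X)<0\}$.

### 6.1. Construction of the Barrier.

**THEOREM 6.1.** *Let $\mathcal X$ be a log-concave space, let $\chi$ be either number in (4.1), and put $c:=2+\chi/2$. Then*

$$\mathcal B(X):=\min\big\{-c\ln(-A(X,t,\tau))-c^2\ln\tau\ :\ t\in\mathbb R,\ \tau>0,\ A(X,t,\tau)<0\big\}$$

*is a logarithmically homogeneous $\nu$-barrier for $\mathcal C$ with $\nu=c^2+c$. The first choice of $\chi$ gives $\nu\le6L$, and the second gives $\nu\le\ell+C\sqrt\ell$.*

*Proof.* Let $\Gamma$ denote the function being minimized. It is jointly convex. By (3.1), its domain in $(t,\tau)$ is nonempty exactly when $\mathcal R(X)<0$. This domain is bounded, and on it

$$-A\le-\mathcal R(X),\qquad\tau\le-\mathbb E[X]/c_\delta .$$

Thus $\Gamma\to+\infty$ at the boundary of the domain, and the minimum is attained. The same two bounds show that $\mathcal B\to+\infty$ at the boundary of $\mathcal C$. As in Proposition 3.2, the Hessian in $(t,\tau)$ is positive definite, so Lemma 2.2 applies.

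Homogeneity of $A$ gives $\mathcal B(sX)=\mathcal B(X)-\nu\ln s$. Differentiating, we obtain $D\mathcal B[H]=-D^2\mathcal B[X,H]$ and $D^2\mathcal B[X,X]=\nu$. The Cauchy–Schwarz inequality then gives $D\mathcal B[H]^2\le\nu D^2\mathcal B[H,H]$.

It remains to prove $1$-self-concordance. After rescaling $X$, we may assume that $-A=c$ at the minimizer. The optimality conditions then read

$$\mathbb E[\sigma(U)]=\delta,\qquad\tau\,\mathbb E[\eta(\sigma(U))]=c^2\delta .$$

Along $(H,m,r\tau)$, put $q:=A'/c$. Lemma 3.1 gives

$$\Gamma''=a_2+c^2r^2+cq^2,\qquad\Gamma'''=a_3+3(q-r)a_2-2c^2r^3+2cq^3 .$$

Choose $(m,r)$ to minimize $\Gamma''$. Since $\mathbb E[\sigma(U)]=\delta$, the number $q$ does not depend on $m$. Optimality in $m$ therefore again means $\widetilde{\mathbb E}[K]=0$, and Proposition 4.2 applies with $\kappa=c^2$.

Set $x:=\sqrt{a_2}$, $y:=c|r|$, and $w:=\sqrt c\,|q|$. If $\Gamma''=0$, then $\Gamma'''=0$. Otherwise, normalize $\Gamma''=x^2+y^2+w^2=1$. Then

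$$|\Gamma'''|\le\frac{\chi x^3+3x^2y+2y^3}c+\frac{3x^2w+2w^3}{\sqrt c}\le\frac{\chi(1-w^2)+2}c+\frac{3w}{\sqrt c}.$$

Because $\chi\ge2\sqrt8>36/7$, we have $\chi/c\ge9/8$. Consequently,

$$|\Gamma'''|\le\frac{\chi+2}c+\max_{w\in\mathbb R}\Big\{\frac{3w}{\sqrt c}-\frac98w^2\Big\}=\frac{\chi+4}c=2 .$$

By Lemma 2.2, $\mathcal B$ is $1$-self-concordant. The bounds on $\nu$ follow from (4.1) and $\ell\ge\ln2$. ∎

**REMARK 6.2.** *Consider finitely many constraints $\mathrm{CVaR}_{\beta_i}[G_i(z)]\le0$ with $\beta_i\in[1/2,1)$, where each $G_i$ maps $\mathbb R^n$ affinely into a log-concave space. Add a deterministic constraint with a $\nu_0$-barrier, and assume strict feasibility. Summing the barriers gives the parameter $\nu_0+6\sum_i(8+\ln\frac1{1-\beta_i})$. The standard path-following bounds of [18] apply with this parameter.*

### 6.2. Lower Bounds.

We use the following result [17, Thm. 4.3.1]. Let $\mathcal Q$ be a closed convex set in finite dimension with an interior point $\bar x$ and recession directions $p_1,\dots,p_n$. Let $a_i,b_i>0$ satisfy $\bar x-b_ip_i\notin\operatorname{int}\mathcal Q$ and $\bar x-\sum_ia_ip_i\in\mathcal Q$. Then every $\nu$-barrier for $\mathcal Q$ has $\nu\ge\sum_ia_i/b_i$.

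**LEMMA 6.3.** *Let $\mathcal Q$ be a closed convex cone in a finite-dimensional space of random variables, with $-1\in\operatorname{int}\mathcal Q$. Let $P_1,\dots,P_n\in\mathcal Q$ and $b>0$. If $\sum_jP_j-bP_i\notin\mathcal Q$ for every $i$, then every $\nu$-barrier for $\mathcal Q$ has $\nu\ge n/b$.*

*Proof.* Apply the quoted result with $p_i=P_i$, $a_i=1$, $b_i=b$, and $\bar x=\sum_jP_j-\epsilon$ for a sufficiently small $\epsilon>0$. ∎

For a finite-dimensional log-concave space, take the infimum of all $\nu$ for which $\mathcal C$ has a $\nu$-barrier. Let $\nu^\star(\beta)$ be the supremum of these numbers over all such spaces.

**THEOREM 6.4.** *For every $\beta\in[1/2,1)$, we have $\ell+1\le\nu^\star(\beta)\le\ell+C\sqrt\ell$.*

*Proof.* The upper bound is Theorem 6.1. For the lower bound, let $\xi_1,\dots,\xi_n$ be independent standard exponential variables. Take $\mathcal X=\operatorname{span}\{1,\xi_1,\dots,\xi_n\}$ and $P_i:=-\xi_i\in\mathcal C$.

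The event $\{\xi_i>\ell\}$ has probability $\delta$, and the conditional mean of $\xi_i$ on it is $\ell+1$. By (2.3),

$$\mathcal R\Big(\sum_jP_j-bP_i\Big)\ge(b-1)(\ell+1)-(n-1).$$

This is positive for $b>(n+\ell)/(\ell+1)$. Lemma 6.3 gives $\nu\ge n(\ell+1)/(n+\ell)$, and we let $n\to\infty$. ∎

The last result shows that the dimension-free bound fails for two closely related constraints. The cone in its first part is convex by [12], since the inputs are symmetric and log-concave.

**PROPOSITION 6.5.** *Let $n\ge2$ and $\beta\in(1/2,1)$. Every $\nu$-barrier for either of the following cones has $\nu\ge n$.*

1. *The cone $\{X\in\operatorname{span}\{1,\xi_0,\dots,\xi_n\}:\mathbb P(X>0)\le\delta\}$, where the $\xi_i$ are independent and uniform on $[-1,1]$.*
2. *The cone $\{X\in\operatorname{span}\{1,\xi_0\xi_1,\dots,\xi_0\xi_n\}:\mathcal R(X)\le0\}$, where the $\xi_i$ are independent, $\xi_0$ is uniform on $[\delta-1,\delta]$, and the others are uniform on $[0,1]$.*

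*Proof.* Both cones are closed and contain $-1$ in their interior. We verify the hypothesis of Lemma 6.3 for every $b\in(1,2)$ and then let $b\downarrow1$.

For the first cone, let $V$ be bounded, symmetric, and independent of $\xi_0$. Integration over $\xi_0$ gives

$$\mathbb P(\xi_0+V>1-2\delta)=\delta+\mathbb E[(V/2-\delta)_+]-\mathbb E[(V/2-1+\delta)_+].$$

Since $\delta<1/2$, this equals $\delta$ if $\operatorname{ess\,sup}V\le2\delta$ and exceeds $\delta$ otherwise. Thus $P_i:=\xi_0+2\delta\xi_i-(1-2\delta)$ lies in the cone. On the other hand,

$$\sum_jP_j-bP_i=(n-b)\big(\xi_0+V-(1-2\delta)\big),\qquad\operatorname{ess\,sup}V=2\delta\,\frac{n-2+b}{n-b}>2\delta,$$

so this variable does not lie in the cone.

For the second cone, the event $E:=\{\xi_0>0\}$ has probability $\delta$. Put $P_i:=\xi_0\xi_i-\delta/4$. Since $\xi_0\xi_i$ is almost surely positive on $E$ and negative off $E$, we have $\mathcal R(P_i)=\mathbb E[P_i\mid E]=0$.

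For $b>1$, the variable $\xi_0(\sum_{j\ge1}\xi_j-b\xi_i)$ is negative on a part of $E$ and positive on a part of its complement, each of positive probability. Exchanging subsets of equal probability strictly increases the conditional mean. Hence (2.3) gives

$$\mathcal R\Big(\sum_jP_j-bP_i\Big)>\mathbb E\Big[\sum_jP_j-bP_i\ \Big|\ E\Big]=0 .\qquad∎$$

## 7. Model Problems.

Let $D$ be a bounded Lipschitz domain, $Z=L^2(D)$, $\hat q\in L^2(D)$, and $\wp(z)=\frac{\gamma_0}2\|z\|_Z^2$ with $\gamma_0>0$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$. We call $w=w_0+\sum_i\xi_iw_i$ an *affine field* if $\sum_{i\ge0}\|w_i\|_{L^\infty(D)}<\infty$.

*Uncertain actuation and sources.* Let $u\in H_0^1(D)$ solve $-\nabla\cdot\nabla u=w^{(1)}z+w^{(2)}$ with affine fields $w^{(1)},w^{(2)}$. The loss $g(z)=\int_D\hat q\,u\,\mathrm dx$ is affine in $z$ and in $\xi$. Assumption 5.1 holds for every $\gamma_0>0$.

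*Uncertain exposure.* Let $S_0:Z\to L^2(D)$ be the bounded solution operator of a deterministic linear PDE, and let $w\ge0$ be an affine field. For $g(z)=\frac12\int_Dw\,|S_0z-\hat q|^2\,\mathrm dx$, Assumption 5.1 again holds for every $\gamma_0>0$.

*Uncertain diffusion, to first order.* The model problem of [10] has a uniformly positive affine diffusion coefficient and the loss $\frac12\|S(\xi)z-\hat q\|^2$. Let $S_0+S_1(\xi)$ be the first-order expansion of the solution operator at $\xi=0$. The first-order expansion of the loss is

$$g(z)=\tfrac12\|S_0z-\hat q\|^2+(S_0z-\hat q,\,S_1(\xi)z)_{L^2(D)} .$$

Its second derivative along $h$ is $\|S_0h\|^2+2(S_0h,S_1(\xi)h)\ge-\|S_1(\xi)h\|^2$. Assumption 5.1 therefore holds if $\gamma_0>\sup_\xi\|S_1(\xi)\|^2$.

In each case, Theorem 5.3 applies directly in function space and with infinitely many random inputs. It applies with the same constants to every spatial discretization that retains Assumption 5.1. The unexpanded tracking loss of [10] is not affine in $\xi$ and is not covered. Proposition 6.5 shows that a dimension-free barrier for nonlinear dependence on the inputs would require structure beyond their log-concavity.

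## Appendix A. Proof of Lemma 4.1.

*Proof.* For statement 1, it suffices to show that $\eta(\sigma(u))\le(3+|u|)\sigma'(u)$. Both sides are even. With $y:=e^{-|u|}\in(0,1]$, (2.4) gives

$$\frac{\eta(\sigma(u))}{\sigma'(u)}-|u|=\frac{(1+y)^2\ln(1+y)}y-y\ln y\le(1+y)^{3/2}+1-y .$$

Here we used $\ln(1+y)\le y/\sqrt{1+y}$ and $-y\ln y\le1-y$. The right-hand side is convex in $y$ and is less than $3$ at both endpoints of $[0,1]$.

For statement 2, let $V$ be independent of $U$ with density $\sigma'$. Then $Y:=U+V$ has the smooth, positive, log-concave density $k(y)=\mathbb E[\sigma'(y-U)]$, and

$$\mathbb P(Y>0)=\mathbb E[\sigma(U)]=\delta .$$

Put $k_0:=k(0)=\mathbb E[\sigma'(U)]$ and $b:=k'(0)/k_0$. Log-concavity gives $k(y)\le k_0e^{by}$. Both half-lines have probability at least $\delta$. If $b\ne0$, we integrate over the one on which $e^{by}$ decays. In every case, we obtain

$$|b|\le k_0/\delta .$$

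Suppose first that $k_0\le\delta/4$. Then $|b|\le1/4$, and

$$\mathbb E[e^{-|Y|/2}]\le k_0\int_{\mathbb R}e^{by-|y|/2}\,\mathrm dy=\frac{k_0}{1/4-b^2}\le\frac{16}3k_0 .$$

Since $\mathbb E|V|=2\ln2$, independence and Jensen's inequality give

$$\mathbb E[e^{-|Y|/2}]\ge\mathbb E[e^{-|U|/2}]\,\mathbb E[e^{-|V|/2}]\ge\tfrac12\mathbb E[e^{-|U|/2}].$$

Using $\sigma'(u)\le e^{-|u|}$, we conclude that

$$\widetilde{\mathbb E}[e^{|U|/2}]\le\mathbb E[e^{-|U|/2}]/k_0\le32/3.$$

By Jensen's inequality,

$$\widetilde{\mathbb E}|U|\le2\ln(32/3)<5.\tag{A.1}$$

Suppose next that $k_0>\delta/4$. Then $\widetilde{\mathbb E}[e^{|U|}]\le1/k_0<4/\delta$, and hence $\widetilde{\mathbb E}|U|\le\ell+\ln4$. In both cases, $\Lambda\le8+\ell$.

For statement 3, put $a:=\widetilde{\mathbb E}|U|=\Lambda-3$. If $a\le5$, the claim follows from $\sigma\le1$. If $a>5$, then (A.1) forces $k_0>\delta/4$. Since $e^u\sigma'(u)=\sigma(u)^2\le\sigma(u)$, we obtain

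$$\widetilde{\mathbb E}[e^U]\le\delta/k_0\le4.$$

For every $s>0$ and $u\in\mathbb R$,

$$\sigma(u)\le e^{-s}+1_{\{|u|\le s\}}+e^{u-s}.$$

The tilted law of $U$ is log-concave, so (2.1) yields $\widetilde{\mathbb E}[\sigma(U)]\le5e^{-s}+Cs/a$. Choosing $s=a^{1/3}$ gives $\widetilde{\mathbb E}[\sigma(U)]\le Ca^{-2/3}\le C\Lambda^{-2/3}$. ∎
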